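# Local minimax estimation of extreme regression risk measures: rates, constants and the shape of the conditional tail index

Claude

*Autonomous unpublished manuscript*

## 1 Regression risk measures at extreme levels

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a covariate $X\in\mathbb R^p$ and a loss $Y>1$, with continuous conditional survival function $\bar F(\cdot|x)$. The Regression Value-at-Risk and the Regression Conditional Tail Moment of level $\beta$ are

$$\mathrm{RVaR}(\beta|x)=\inf\{y:\bar F(y|x)\le\beta\},\qquad \mathrm{RCTM}_a(\beta|x)=\frac1\beta\int_0^\beta \mathrm{RVaR}(\alpha|x)^a\,d\alpha .$$

El Methni, Gardes and Girard [2014] estimate them at levels $\beta_n\to0$ when $\bar F(\cdot|x)$ is regularly varying with index $-1/\gamma(x)$. Their Theorem 1 treats kernel estimators with window-width $h_n$, under $a\gamma(x)<1/2$ and $nh_n^p\beta_n\to\infty$. Their Theorem 2 reaches smaller levels by the extrapolation of Weissman [1978]. It needs a monotone auxiliary function and an estimator of $\gamma(x)$ with a prescribed rate.

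Our first goal is to find which levels are accessible when nothing is assumed on the speed of regular variation. Our second goal is to find the smallest possible error at these levels.

We keep the condition $a\gamma(x)<1/2$. We assume that the local index $-\partial\log\bar F/\partial\log y$ is bounded away from $0$ and $\infty$ and is smooth in the covariate, uniformly in $y$. The results are local minimax statements: they concern a neighbourhood of a given model, at an interior point $x$ of a regular design.

- **Lipschitz dependence.** For every model, one integral $A_n$ decides whether a level is accessible and, if it is, gives the minimax rate. An estimator with no tuning parameter attains this rate. When the bias dominates and the model is regular at $x$, it also attains the exact constant (Theorem 1).
- **Shape of $\gamma$.** For regular models, the range of the kernel estimator cannot be extended at a nondegenerate maximum of $\gamma$. The accessible levels are exactly those above $n^{-1}e^{-o(\sqrt{\log n})}$ on a slope, and above $n^{-1}e^{-o((\log n)^{1/3})}$ at a nondegenerate minimum or saddle (Corollary 1).
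- **Smoother dependence.** At these slopes, minima and saddles we find the rate at levels $\beta_n\le1/n$ for Hölder classes (Theorem 2). For analytic classes we find the exact exponent at every level $n^{-\kappa}$ (Theorem 3).

**Earlier work.** Daouia et al. [2011, 2013] study kernel estimators of extreme conditional quantiles, and El Methni et al. [2018] treat tail moments for a general extreme-value index. These works leave the local sample through an extreme-value approximation whose error is controlled by assumption. The lower bounds of Hall and Welsh [1984] and Drees [2001] concern second-order classes without covariate. We know of no published counterpart of Theorems 1–3.

Several tools are borrowed. Our estimator is a conditional Nelson–Aalen estimator (Beran [1981]; see Chen [2019] for nearest-neighbour versions). At each threshold, its window follows the rule of Gaïffas [2005] for degenerate designs. The weights in Section 4 are those of Donoho [1994]. Polynomial rates for noisy analytic continuation are classical, see Demanet and Townsend [2019]. Our use of the Ohsawa–Takegoshi theorem follows Demailly [1992].

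## 2 Estimator and minimax results

**Assumptions.** The covariate takes values in a compact convex set $S$, and $x$ is a fixed interior point. Put $T_i=\log Y_i$ and write

$$\bar F(e^t|z)=e^{-H(t|z)},\qquad H(t|z)=\int_0^t\lambda(u|z)\,du .$$

**(A.1)** The density $g$ of $X$ on $S$ and the measurable function $\lambda$ are bounded away from $0$ and $\infty$. For each $z$, $\lambda(t|z)\to\theta(z):=1/\gamma(z)$ as $t\to\infty$.

**(A.2)** For every $t$, $\lambda(t|\cdot)$ is $L$-Lipschitz on $S$.

Condition (A.1) is a normalized Karamata representation of $\bar F$. Condition (A.2) is a stronger form of the Lipschitz assumptions of Daouia et al. [2011], and it leaves the dependence on $t$ free.

Fix a model $P_0$, with functions $\lambda_0$ and $H_0$, satisfying (A.1) and (A.2) with a constant $L_0<L$. Its neighbourhood $\mathcal V_\eta$ consists of the laws satisfying (A.1) and (A.2), with the same $g$ and $\gamma$, such that $|\lambda-\lambda_0|\le\eta$ and $|H-H_0|\le\eta$ everywhere. All results hold for every sufficiently small $\eta>0$. For explicit computations we use a regularity condition on $P_0$ only.

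**(A.3)** On a neighbourhood of $x$, $\theta$ is $C^2$ and $\lambda_0(t|\cdot)-\theta$ is Lipschitz with constant $o(t^{-1/2})$ as $t\to\infty$.

Let $\beta_n\to0$. The target $R_n$ is either $\mathrm{RVaR}(\beta_n|x)$, or $\mathrm{RCTM}_a(\beta_n|x)^{1/a}$ with $0<a<1/(2\gamma(x))$. Define

$$\mathcal M_n(\delta)=\inf_{\tilde R}\ \sup_{P\in\mathcal V_\eta}P\big(|\log(\tilde R/R_n)|\ge\delta\big),$$

where the infimum is over all estimators, including those that know $P_0$. We call $\delta_n$ a *lower rate* if $\liminf\mathcal M_n(c\delta_n)\ge1/4$ for some $c>0$. We call $(\beta_n)$ *accessible* if $\mathcal M_n(\delta)\to0$ for every $\delta>0$.

**Estimator of $H(\cdot|x)$.** For each threshold $u$, let

$$\hat N(u,r)=\#\{i:T_i\ge u,\ \|X_i-x\|\le r\},\qquad \hat h(u)=\min\{r>0:r^2\hat N(u,r)\ge1\}.$$

The weights $w_i(u)$ are uniform on the observations counted by $\hat N(u,\hat h(u))$. When no $T_i$ reaches $u$, set $\hat h(u)=\infty$ and $w_i(u)=0$. Define

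$$\hat H(t)=\sum_{i:T_i\le t}w_i(T_i),\qquad \hat A(t)=\int_0^t\hat h(u)\,du,\qquad \hat t=\sup\{t:\hat A(t)\le1\}.$$

**Estimator of the risk measures.** Let

$$\log\widehat{\mathrm{RVaR}}(\beta|x)=\min\big(\hat t,\ \inf\{t:\hat H(t)\ge\log(1/\beta)\}\big).$$

Integrating its $a$-th power as in Section 1 gives $\widehat{\mathrm{RCTM}}_a$. We write $\hat R_n$ for the resulting estimator of $R_n$. It uses neither $L$, $g$ nor $\gamma$.

The population counterpart of $\hat h(u)$ is the unique solution $\rho_n(u)$ of

$$r^2N_n(u,r)=1,\qquad N_n(u,r):=nP_0(\log Y\ge u,\ \|X-x\|\le r).$$

Let $t_n$ solve $H_0(t_n|x)=\log(1/\beta_n)$, and put

$$A_n=\int_0^{t_n}\rho_n(u)\,du .$$

Informally, $A_n$ is the area between the vertical line through $x$ and the region where the points $(X_i,T_i)$ are numerous.

**Theorem 1.** *Suppose (A.1) and (A.2) hold.*

*(i) $\min(A_n,1)$ is a lower rate.*

*(ii) If $A_n\to0$, then $\log(\hat R_n/R_n)=O_P(A_n)$ uniformly on $\mathcal V_\eta$. Hence $(\beta_n)$ is accessible if and only if $A_n\to0$.*

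*(iii) Suppose moreover that (A.3) holds, $A_n\to0$ and $\rho_n(t_n)=o(A_n)$. For each $\epsilon\in(0,1)$ and all $\eta$ small enough,*

$$\sup_{P\in\mathcal V_\eta}P\big(|\log(\hat R_n/R_n)|>(1+\epsilon)\gamma(x)LA_n\big)\to0,$$

$$\liminf_{n\to\infty}\mathcal M_n\big((1-\epsilon)\gamma(x)LA_n\big)\ge\tfrac12 .$$

Under (A.3), we distinguish three shapes of $\gamma$ at $x$.

- **(a)** $\nabla\gamma(x)\ne0$. Set $m=1$ and $b=\|\nabla\theta(x)\|$.
- **(b)** $\nabla\gamma(x)=0$ and $\nabla^2\gamma(x)$ has a positive eigenvalue. Set $m=2$, and let $2b$ be the largest eigenvalue of $-\nabla^2\theta(x)$.
- **(c)** $\nabla\gamma(x)=0$ and $\nabla^2\gamma(x)$ is negative definite. Set $m=2$.

In cases (a) and (b), let

$$D_n=\log\frac1{n\beta_n}+\frac{p+2}m\log\log n .$$

**Corollary 1.** *Suppose (A.1)–(A.3) hold. In cases (a) and (b), $(\beta_n)$ is accessible if and only if*

$$\log^+\frac1{n\beta_n}=o\big((\log n)^{1/(m+1)}\big).$$

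*If this holds and $D_n\to\infty$, then Theorem 1(iii) applies, with exact error*

$$\gamma(x)LA_n\sim\frac m{m+1}\,L\gamma(x)^2D_n\left(\frac{D_n}{b\gamma(x)\log n}\right)^{1/m}.$$

*In case (c), $(\beta_n)$ is accessible if and only if $n\beta_n/(\log n)^{p/2}\to\infty$, and then*

$$A_n\asymp(n\beta_n)^{-1/(p+2)}+(n\beta_n)^{-1/2}\log^{p/4}(1/\beta_n).$$

**Conditions on the sequence $\beta_n$.** Theorem 1 of El Methni et al. [2014] also requires the relative oscillation of the tail over $B(x,h_n)$ to vanish. By (7) below, this forces $h_n^m\log(1/\beta_n)=O(1)$. That theorem is therefore confined to $n\beta_n/(\log n)^{p/m}\to\infty$.

In case (c), no estimator goes further. In cases (a) and (b), a threshold that is out of sample at $x$ is still in sample at nearby points with heavier tails, and Corollary 1 measures what these points are worth. Second-order assumptions can give better results, but they do not hold uniformly on $\mathcal V_\eta$.

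## 3 Illustration on a Hall-type model

The simulation model of El Methni et al. [2014] has $X$ uniform on $[0,1]$ and

$$\bar F(y|z)=\tfrac12y^{-\theta(z)}\big(1+y^{-\theta(z)}\big),\qquad \gamma(z)=\tfrac12\big(\tfrac1{10}+\sin\pi z\big)\big(\tfrac{11}{10}-\tfrac12e^{-64(z-1/2)^2}\big).$$

We have restored the minus sign in the exponential, without which $\gamma$ is not positive. Here $\lambda_0(t|z)=\theta(z)+\theta(z)/(1+e^{t\theta(z)})$, so (A.1)–(A.3) hold. They still hold after adding to $\lambda_0$ any measurable function of $t$ that is bounded by $1$ and tends to $0$, however irregularly. All three shapes occur, and we compare them at $\beta_n=1/n$.

- At $x=0.1$ we are in case (a). The exact error is $9L\gamma(x)(\log\log n)^2/(2b\log n)$.
- At the local minimum $x=1/2$ we are in case (b). The rate is $(\log\log n)^{3/2}/\sqrt{\log n}$.
- At the two maxima, numerically near $0.33$ and $0.67$, we are in case (c). The level $1/n$ is not accessible, and neither is $\sqrt{\log n}/n$.

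## 4 Extrapolation: smoother dependence on the covariate

We now replace (A.2) by the condition $\lambda(t|\cdot)\in L\mathcal F$ for all $t$, both in $\mathcal V_\eta$ and, with $L_0<L$, for $P_0$. Two classes $\mathcal F$ are considered.

- **Hölder class of order $s\ge1$.** The derivatives of order less than $s$ (including order $0$) are bounded by $1$. The highest ones are Hölder with exponent $s+1-\lceil s\rceil$ and constant $1$.
- **Analytic class.** The functions are real on $S$, and holomorphic and bounded by $1$ on $\Omega$. Here $\Omega\subset\mathbb C^p$ is a bounded convex open set that contains $S$ and is invariant under conjugation.

Only the weights of the estimator change. Among the vectors with $w_i=0$ whenever $T_i<u$, take the minimizer of least Euclidean norm of

$$\sup_{f\in\mathcal F}\Big|f(x)-\sum_iw_if(X_i)\Big|+\|w\|,\tag{1}$$

and let $\hat h(u)\le1$ be the minimum.

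**Theorem 2.** *Let $\mathcal F$ be the Hölder class of order $s$. Suppose (A.1) and (A.3) hold, in case (a) or (b), and let $\beta_n\le1/n$. Put*

$$\delta_n=D_n(D_n/\log n)^{s/m}.$$

*Then $\min(\delta_n,1)$ is a lower rate. If $\delta_n\to0$, then $\log(\hat R_n/R_n)=O_P(\delta_n)$ uniformly on $\mathcal V_\eta$.*

The accessible levels are thus given by $\log(1/(n\beta_n))=o((\log n)^{s/(s+m)})$. For the analytic class, let $\gamma^*=\max_S\gamma$ and, for $\tau\ge0$,

$$\Phi(\tau)=\sup\Big\{\varphi(x):\ \varphi\le0\text{ plurisubharmonic on }\Omega,\quad \varphi\le\tfrac12(\tau\theta-1)\text{ on }S\Big\}.$$

When $p=1$, this is a classical obstacle problem for subharmonic functions.

**Theorem 3.** *Let $\mathcal F$ be the analytic class and suppose (A.1) holds. Let $\beta_n=n^{-\kappa}$ with $\kappa>0$, let $\tau_0=\kappa\gamma(x)$, and let $\epsilon>0$.*

*(i) $n^{\Phi(\tau_0)-\epsilon}$ is a lower rate.*

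*(ii) If $\kappa<\gamma^*/\gamma(x)$, then $\Phi(\tau_0)<0$ and $\log(\hat R_n/R_n)=O_P(n^{\Phi(\tau_0)+\epsilon})$ uniformly on $\mathcal V_\eta$.*

*(iii) If $\kappa>\gamma^*/\gamma(x)$, then $(\beta_n)$ is not accessible.*

On the logarithmic scale, the limit is therefore the maximum of the whole sample, and not the maximum near $x$. The model of Section 3 is analytic on a thin enough $\Omega$, and $\gamma^*/\gamma(0.1)\approx2.18$. At $x=0.1$, the level $n^{-2}$ is then estimable at a polynomial rate, with no second-order condition.

## 5 Proofs

Constants $c,C$ do not depend on $n$. The symbols $O_P$ and $o_P$, and the phrase "with high probability" (probability tending to one), are uniform on $\mathcal V_\eta$.

Put $\theta_x=\theta(x)$ and $\theta_\pm=\theta_x\pm2\eta$. If the target is RVaR, fix any $a\in(0,\theta_x/2)$. Choose

$$\theta_x/2<\mu<\mu'<\theta_x-a .$$

Take $\eta$ so small that $\mu'<\theta_--a$ and that $\eta\le\underline\lambda\le\lambda\le\bar\lambda$ on $\mathcal V_\eta$, for some constants $\underline\lambda,\bar\lambda$. Then $\theta_-\le\lambda(t|x)\le\theta_+$ for large $t$. Also, $q_n:=\log\mathrm{RVaR}(\beta_n|x)$ satisfies $|q_n-t_n|\le1$.

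### 5.1 Two general bounds

For both systems of weights, $\hat h$ is non-decreasing, and

$$\Big|\sum_iw_i(u)\lambda(u|X_i)-\lambda(u|x)\Big|\le L\hat h(u),\qquad \|w(u)\|\le\min(1,\hat h(u)).\tag{2}$$

**Lemma 1.** *Let $\delta_n\to0$ and $V_n=\log(1/\delta_n)/\mu'$. Suppose that, with high probability,*

$$\hat A(t_n+v)\le\delta_ne^{\mu v}\quad\text{for all }0\le v\le V_n+2.\tag{3}$$

*Then $\log(\hat R_n/R_n)=O_P(\delta_n)$. Suppose in addition that, for a constant $\ell$ and every fixed $W>0$, $\hat A(t_n+W)\le(\ell+o_P(1))\delta_n$ and $\hat h(t_n+W)=o_P(\delta_n)$. Then $|\log(\hat R_n/R_n)|\le(L\ell/\theta_-+o_P(1))\delta_n$.*

*Proof.* **Cumulative hazard.** The weights depend only on the $X_i$ and the indicators $\mathbb 1\{T_i\ge u\}$, so they are predictable. Hence

$$M(t)=\hat H(t)-\int_0^t\sum_iw_i(u)\lambda(u|X_i)\,du$$

is a square-integrable martingale, with $\langle M\rangle(t)=\int_0^t\sum_iw_i(u)^2\lambda(u|X_i)\,du$. Let $\mathcal E(t)=\sup_{u\le t}|\hat H(u)-H(u|x)|$. By (2),

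$$\mathcal E(t)\le L\hat A(t)+\sup_{u\le t}|M(u)|,\qquad \langle M\rangle(t)\le\bar\lambda\min(1,\hat h(t))\hat A(t).\tag{4}$$

We use Doob's inequality for $M$ stopped when $\langle M\rangle$ exceeds a given constant. Since $\hat A(\hat t)\le1$, it gives $\mathcal E(\hat t)=O_P(1)$. Let $G$ be the event (3). Since $\hat h(t)\le\hat A(t+1)$, it also gives

$$\mathbb E[\mathbb 1_G\,\mathcal E(t_n+v)]\le C\delta_ne^{\mu v},\qquad0\le v\le V_n+1.\tag{5}$$

As $\delta_ne^{\mu V_n}\to0$, we have $\mathcal E(t_n+V_n+1)=o_P(1)$, and $t_n+V_n+1\le\hat t$ with high probability.

**Inversion.** For $t\ge q_n$, let $\Delta(t)=\log\widehat{\mathrm{RVaR}}(e^{-H(t|x)}|x)-t$. Recall that $H(\cdot|x)$ has slope at least $\theta_-$ on $[q_n-1,\infty)$. This gives two bounds.

- For all $t\ge q_n$, $\Delta(t)\le\mathcal E(\hat t)/\theta_-$. Indeed, at time $t+\mathcal E(\hat t)/\theta_-$, either $\hat t$ has been passed or $\hat H$ is at least $H(t|x)$.
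- With high probability, $|\Delta(t)|\le\mathcal E(t+1)/\theta_-$ for all $q_n\le t\le t_n+V_n$.

**Integration.** We have $(\hat R_n/R_n)^a-1=\int(e^{a\Delta}-1)\,d\pi$ for a probability measure $\pi$ on $[q_n,\infty)$. For RVaR, $\pi$ is the Dirac mass at $q_n$. For RCTM, its density is proportional to $\lambda(t|x)e^{at-H(t|x)}$, and so is at most $Ce^{-(\theta_--a)(t-t_n)}$. Fix $W\ge2$ and split the integral in three.

- The range $t>t_n+V_n$ contributes $O_P(e^{-(\theta_--a)V_n})=o_P(\delta_n)$.
- By (5), the range $t_n+W-1<t\le t_n+V_n$ contributes $O_P(\delta_ne^{-(\theta_--a-\mu)W})$, uniformly in $W$.
- The remaining range contributes at most $(1+o_P(1))\,a\,\mathcal E(t_n+W)/\theta_-$ in absolute value.

The first claim follows from (5). Under the additional hypotheses, (4) gives $\mathcal E(t_n+W)\le(L\ell+o_P(1))\delta_n$. Letting $W\to\infty$ proves the second claim. ∎

For functions $f$ on $S$ and $\xi$ on $[0,\infty)\times S$, define

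$$\|f\|_u^2=n\int_Sf(z)^2e^{-H_0(u|z)}g(z)\,dz,\qquad I(\xi)=\frac1{\underline\lambda}\int_0^\infty\|\xi(u|\cdot)\|_u^2\,du .$$

**Lemma 2.** *Let $\xi_1,\xi_2$ vanish for $t>t_n-1$, and suppose that $\lambda_0+\xi_j$ defines a law $P_j\in\mathcal V_\eta$. If $d=\int(\xi_1-\xi_2)(u|x)\,du>0$, then for large $n$,*

$$\mathcal M_n\big(d/(2\theta_+)\big)\ge\tfrac12\Big(1-\sqrt{I(\xi_1)}-\sqrt{I(\xi_2)}\Big).$$

*Proof.* Write $\lambda_j=\lambda_0+\xi_j$. The Kullback–Leibler divergence between the laws of the sample under $P_0$ and $P_j$ is

$$n\iint\big[\lambda_0\log(\lambda_0/\lambda_j)-\lambda_0+\lambda_j\big]e^{-H_0}g\,du\,dz\le I(\xi_j),$$

because $\log y\le y-1$. On $[t_n-1,\infty)$ we have $H_1(\cdot|x)=H_2(\cdot|x)+d$. So at every level $\alpha\le\beta_n$, $\log\mathrm{RVaR}(\alpha|x)$ is larger under $P_2$ than under $P_1$ by at least $d/\theta_+$. The same then holds for $\log R_n$. Le Cam's two-point bound and Pinsker's inequality conclude. ∎

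**Delayed perturbations.** The following device lets us perturb all thresholds at a bounded total cost. Fix $W\ge0$ and $\epsilon\in(0,1)$, and let $t'=t_n-1-W$. Given functions $f_u$, $0\le u\le t'$, with $\|f_u\|_u\le K$, set

$$\xi\big(u+W+\epsilon(t'-u)\,\big|\,\cdot\big)=f_u,$$

and $\xi=0$ at all other times. Since $\|f\|_{u+v}^2\le e^{-\underline\lambda v}\|f\|_u^2$,

$$I(\xi)\le\frac{K^2e^{-\underline\lambda W}}{\epsilon\underline\lambda^2},\qquad\int\xi(u|x)\,du=(1-\epsilon)\int_0^{t'}f_u(x)\,du.\tag{6}$$

### 5.2 Proof of Theorem 1

The function $\rho_n$ is continuous and increasing, and $\rho_n(u+v)\le e^{\bar\lambda v/2}\rho_n(u)$. Hence $\rho_n(t_n)\le CA_n$ and $\int_0^{t_n-1}\rho_n\ge cA_n$.

**Part (i).** Take $W=0$, $\epsilon=1/2$ and

$$f_u(z)=c_0\,\frac{(\rho_n(u)-\|z-x\|)_+}{\max(1,A_n)} .$$

Then $\|f_u\|_u\le c_0$. The supremum, the time integral and the Lipschitz constant of $\xi$ are at most $Cc_0$. For small $c_0$, the perturbed law lies in $\mathcal V_\eta$, and $I(\xi)\le1/4$ by (6). Apply Lemma 2 to the pair $(\xi,0)$, for which $d\ge c\min(A_n,1)$.

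**Part (ii).** Since $\rho_n(t_n)\to0$, we have $\lambda_0\le2\mu$ on $[t_n,\infty)\times B(x,\rho_n(t_n))$ for large $n$. Therefore $\rho_n(t_n+v)\le e^{\mu v}\rho_n(t_n)$ for all $v\ge0$. Choose $\delta_n=KA_n$ with $K$ so large that

$$e^{2\eta}\int_0^{t_n+v}\rho_n\le\delta_ne^{\mu v}\quad\text{for all }v\ge0 .$$

Let $u_0=t_n+V_n+2$, so that $\rho_n(u_0)\to0$. Define $u_j\ge0$ by $\rho_n(u_j)=e^{-j\eta}\rho_n(u_0)$, for as long as this is possible.

The count $\hat N(u_j,\rho_n(u_j))$ is binomial with mean at least $e^{-\eta}\rho_n(u_j)^{-2}$. By Chebyshev's inequality, it falls below $e^{-2\eta}\rho_n(u_j)^{-2}$ with probability at most $C\rho_n(u_j)^2$. These probabilities sum to $o(1)$. So with high probability $\hat h(u_j)\le e^\eta\rho_n(u_j)$ for all $j$, and by monotonicity

$$\hat h\le e^{2\eta}\rho_n\quad\text{on }[0,u_0].$$

This gives (3), and Lemma 1 applies.

**Part (iii), upper bound.** When $\rho_n(t_n)=o(A_n)$, the last display gives the additional hypotheses of Lemma 1 with $\ell=e^{2\eta}/K$. The resulting constant $Le^{2\eta}/\theta_-$ tends to $\gamma(x)L$ as $\eta\to0$.

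**Part (iii), lower bound.** Integrating (A.3) gives, for small $v$ and all $u$,

$$\big|H_0(u|x+v)-H_0(u|x)-u(\theta(x+v)-\theta_x)\big|\le\zeta(u)\sqrt u\,\|v\|,\tag{7}$$

where $\zeta$ is bounded and tends to $0$. Let $\nu=\nabla\theta(x)$, so that $\|\nu\|\le L_0$. Fix $L'\in(L_0,L)$ and a small $\epsilon>0$. With $r=(1-3\epsilon)\rho_n(u)$, define

$$f_u^+(x+v)=\big((L'-\|\nu\|)r-L'\|v\|-\nu\cdot v\big)_+,$$

$$f_u^-(x+v)=-\big((L'+\|\nu\|)r-L'\|v\|+\nu\cdot v\big)_+ .$$

Both are bounded by $2Lr$ and supported in $B(x,Cr)$. Also $f^+_u(x)-f^-_u(x)=2L'r$.

We first check that the delayed perturbations are admissible. Each function $\nu\cdot v+f_u^\pm(x+v)$ is a maximum or a minimum of two $L'$-Lipschitz functions. By (A.3), $\lambda_0(t|x+v)-\nu\cdot v$ is $(L-L')$-Lipschitz near $v=0$ for large $t$. The perturbations act only at times $t\ge\epsilon t'\to\infty$. The perturbed functions are thus locally $L$-Lipschitz, and so $L$-Lipschitz on the convex set $S$. Since $A_n\to0$, both laws lie in $\mathcal V_\eta$ for large $n$.

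We next bound the norms. The support of $f_u^+$ lies in $B(x,\rho_n(u))$, so $\|f_u^+\|_u\le2L$. The same holds for $f_u^-$ if $\nu=0$.

If $\nu\ne0$, then $\nu\cdot v\ge-r\|\nu\|$ on the support of $f_u^-$. Let $B'\subset B(x,\rho_n(u))$ be the ball with centre $x-(1-\epsilon)\rho_n(u)\nu/\|\nu\|$ and radius $\epsilon\rho_n(u)$. On $B'$ we have $\nu\cdot v\le-(1-2\epsilon)\rho_n(u)\|\nu\|$. By (7), for $z$ in the support, $z'\in B'$ and large $n$,

$$H_0(u|z)-H_0(u|z')\ge\rho_n(u)\big(\tfrac12\epsilon\|\nu\|u-C\sqrt u\big)\ge-C .$$

The support has volume at most $C$ times that of $B'$. Hence $\|f_u^-\|_u^2\le C\rho_n(u)^2N_n(u,\rho_n(u))=C$, where $C$ does not depend on $W$.

By (6), both costs are $O(e^{-\underline\lambda W})$. Since $\rho_n(t_n)=o(A_n)$, we have $d\sim2L'(1-\epsilon)(1-3\epsilon)A_n$. Choose $L'$ close to $L$, and $\epsilon$ and $\eta$ small. Apply Lemma 2 and let $W\to\infty$. ∎

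### 5.3 Proof of Corollary 1

**Cases (a) and (b).** Write $\theta(x+v)-\theta_x=-q(v)+o(\|v\|^m)$, where $q$ is homogeneous of degree $m$ and $\max_{\|v\|=1}q(v)=b$. By (7), as $u\to\infty$ and $v\to0$,

$$H_0(u|x+v)-H_0(u|x)=-uq(v)+o(1+u\|v\|^m).\tag{8}$$

For all $u$, the left side is at most $C(1+u\|v\|^m)$ in absolute value. Put

$$D(u)=H_0(u|x)-\log n+\tfrac{p+2}m\log\log n,$$

so that $D(t_n)=D_n$. Assume first that $D_n\to\infty$ and $D_n=o(\log n)$.

Let $u\sim\gamma(x)\log n$, $r\to0$ and $ur^m\to\infty$. Rescaling $v$ by $u^{-1/m}$ in the integral that defines $N_n$ gives

$$\log\big(r^2N_n(u,r)\big)=-D(u)+(b+o(1))ur^m .$$

Hence, uniformly for $\sqrt{D_n}\le D(u)\le D_n$,

$$\rho_n(u)\sim\big(D(u)/(b\gamma(x)\log n)\big)^{1/m}.$$

On this range $D$ has slope $\theta_x+o(1)$, so the range contributes $(1+o(1))\frac m{m+1}\gamma(x)D_n\rho_n(t_n)$ to $A_n$.

For $u\le t_n$ and $r\le(\log n)^{-1/m}$, we have $r^2N_n(u,r)\ge ce^{-D(u)}(r(\log n)^{1/m})^{p+2}$. So, for a large constant $C_0$,

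$$\rho_n(u)\le Ce^{D(u)/(p+2)}(\log n)^{-1/m}\quad\text{when }D(u)\le-C_0 .$$

This range contributes $O((\log n)^{-1/m})$. The range $-C_0\le D(u)\le\sqrt{D_n}$ contributes $O(\sqrt{D_n}\rho_n(t_n))$. Both are negligible.

This proves the stated equivalent of $A_n$, and also $\rho_n(t_n)=o(A_n)$. The criterion for arbitrary sequences follows because $A_n$ increases as $\beta_n$ decreases.

**Case (c).** By (7), for small $v$,

$$cu\|v\|^2-C\le H_0(u|x+v)-H_0(u|x)\le Cu\|v\|^2+C .$$

Let $k(u)=ne^{-H_0(u|x)}$. Then $N_n(u,r)\asymp k(u)\min(r,(1+u)^{-1/2})^p$ for small $r$, and so

$$\min(1,\rho_n(u))\asymp\min\big(1,\ k(u)^{-1/(p+2)}+(1+u)^{p/4}k(u)^{-1/2}\big).$$

We have $k(u)\ge n\beta_ne^{\underline\lambda(t_n-u)}$ for $u\le t_n$, and $A_n\ge c\rho_n(t_n)$. Hence $\min(1,A_n)\asymp\min(1,\rho_n(t_n))$. The claims follow, since $k(t_n)=n\beta_n$ and $t_n\asymp\log(1/\beta_n)$. ∎

### 5.4 Proofs of Theorems 2 and 3

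The class $\mathcal F$ is symmetric, convex, and compact for uniform convergence on $S$. Expression (1) is the maximum of $f(x)-\sum_iw_i(f(X_i)-y_i)$ over $f\in\mathcal F$ and $\|y\|\le1$. The minimax theorem therefore gives

$$\hat h(u)=\sup\Big\{f(x):f\in\mathcal F,\ \sum_{i:T_i\ge u}f(X_i)^2\le1\Big\}.\tag{9}$$

**Lemma 3.** *Given $s\ge1$ and $K>0$, there are $J$ and $C$ with the following property. Let $Q\subset S$ be a cube of side $r\le1$, within distance $Kr$ of $z\in S$. Cut it into $J^p$ equal cells, and suppose that each cell contains at least $k\ge1$ points $X_i$ with $T_i\ge u$. Then every $f$ in the Hölder class of order $s$ with $\sum_{T_i\ge u}f(X_i)^2\le1$ satisfies $|f(z)|\le C(r^s+k^{-1/2})$.*

*Proof.* The Taylor polynomial $\Pi$ of $f$ at $z$ is within $Cr^s$ of $f$ on $Q$. Each cell contains a point where $|f|\le k^{-1/2}$. Markov's inequality for polynomials gives $\sup_Q\|\nabla\Pi\|\le Cr^{-1}\sup_Q|\Pi|$. So for $J$ large, $\sup_Q|\Pi|\le2(k^{-1/2}+Cr^s)$. Finally $|\Pi(z)|\le C\sup_Q|\Pi|$, by rescaling and equivalence of norms. ∎

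The count in a cell is binomial, with mean at least $cr^p\min_Qne^{-H_0(u|\cdot)}$. It is below half its mean with probability at most $4$ divided by that mean.

**Proof of Theorem 2.** Note that $D_n\ge\log\log n$.

*Lower bound.* Let $D=\min(D_n,(\log n)^{s/(s+m)})$, and let $u^*\le t_n$ solve $D(u^*)=D$. Put $r=c_0(D/\log n)^{1/m}$. Take a smooth $\phi$ supported in the unit ball with $\phi(0)=1$, and set

$$\xi(u|z)=c_0r^s\phi\big((z-x)/r\big)\,\mathbb 1\{u^*-1-c_0D\le u\le u^*-1\}.$$

For small $c_0$, the perturbed law lies in $\mathcal V_\eta$, and $H_0\ge H_0(u^*|x)-D/2-C$ on the support of $\xi$. Thus

$$I(\xi)\le CDr^{2s+p}(\log n)^{(p+2)/m}e^{-D/2}\le CD^{1+(p+2)/m}e^{-D/2}\to0 .$$

Lemma 2 applies to $(\xi,0)$, with $d\asymp Dr^s\asymp\min(\delta_n,1)$.

*Upper bound.* Since $\delta_n\ge(\log n)^{-s}$, we have $V_n=O(D_n)$. Let $u_1$ solve $ne^{-H_0(u_1|x)}=(\log n)^{2p+2s+2}$. Apply Lemma 3 and (9) to the cube of side $(\log n)^{-2}$ centred at $x$. With high probability, $\hat h(u_1)\le C(\log n)^{-s-1}$, and so $\hat A(u_1)\le C\delta_n$.

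Let $u_2=t_n+V_n+2$. Then $u_2-u_1=O(D_n)$ and $H_0(u_2|x)\le\log n+CD_n$. Take a unit vector $v_0$ with $q(v_0)=b$, and put $r=K(D_n/\log n)^{1/m}$. Let $Q$ be the cube with centre $x+rv_0$ and side $c_0r$, where $c_0$ is so small that $q(z-x)\ge br^m/2$ on $Q$. By (8),

$$H_0(u_2|\cdot)\le\log n+(C-cK^m)D_n\quad\text{on }Q .$$

For large $K$, each cell then contains at least $(\log n)^{2s}$ exceedances with high probability. Lemma 3 gives $\hat h(u_2)\le Cr^s$, and so $\hat A(u_2)\le C\delta_n$. Lemma 1 applies with a multiple of $\delta_n$. ∎

**Proof of Theorem 3.** The functions $H_0(t|\cdot)/t$ are uniformly Lipschitz on $S$, so they converge uniformly to $\theta$. Also $t_n\sim\tau_0\log n$.

*Part (i).* We use the theorem of Ohsawa and Takegoshi [1987] in the following form. Let $\Omega'\subset\mathbb C^p$ be a bounded pseudoconvex domain, and let $\psi$ be plurisubharmonic on $\Omega'$ with $\psi(x)>-\infty$. Then there is a holomorphic $F$ with $F(x)=e^{\psi(x)}$ and $\int_{\Omega'}|F|^2e^{-2\psi}\le C$, where $C$ depends only on $\Omega'$.

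Choose $\varphi$ admissible in the definition of $\Phi(\tau_0)$, with $\varphi(x)>\Phi(\tau_0)-\epsilon$. For small $\epsilon'>0$, let $\varphi'(z)=\varphi(x+(1-\epsilon')(z-x))$. This function is plurisubharmonic and non-positive on a bounded convex domain $\Omega'$ containing $\bar\Omega$. It satisfies $\varphi'(x)=\varphi(x)$, and $\varphi'<(\tau_0\theta-1)/2+\epsilon$ on $S$.

Apply the theorem with $\psi=\varphi'\log n$. The mean-value inequality gives $|F|\le C$ on $\Omega$. By upper semicontinuity and compactness, there is a fixed radius such that $\varphi'\le(\tau_0\theta(z)-1)/2+2\epsilon$ on the complex ball of that radius about any $z\in S$. The mean-value inequality on these balls gives

$$|F(z)|\le Cn^{(\tau_0\theta(z)-1)/2+2\epsilon},\qquad z\in S .$$

Let $\xi(u|z)=\frac12n^{-3\epsilon}\big(F(z)+\overline{F(\bar z)}\big)$ for $u\in[t_n-2,t_n-1]$, and $\xi=0$ otherwise. This function is real on $S$ and tends to $0$ uniformly on $\Omega$, so the perturbed law lies in $\mathcal V_\eta$. Moreover $I(\xi)\le n^{-2\epsilon+o(1)}$ and $d\ge n^{\Phi(\tau_0)-4\epsilon}$. Lemma 2 concludes, since $\epsilon$ is arbitrary.

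*Part (iii).* Let $\xi$ be a small constant on $[t_n-2,t_n-1]\times S$. Then $I(\xi)\le n^{1-\tau_0/\gamma^*+o(1)}\to0$, and Lemma 2 applies with a fixed $d>0$.

*Part (ii).* Since $\tau_0<\gamma^*$, every admissible $\varphi$ is at most $-c$ on a fixed cube in $S$. Restrict $\varphi$ to a complex line through $x$ and an interior point of that cube. It is non-positive on a convex planar domain and at most $-c$ on a segment. The two-constants theorem bounds $\varphi(x)$ by $-c$ times the harmonic measure of the segment, so $\Phi(\tau_0)<0$.

The admissible pairs $(\tau,\varphi)$ form a convex set, so $\Phi$ is concave. It is also non-decreasing, with $\Phi(0)=-1/2$ and $\Phi(\tau)\le(\tau\theta_x-1)/2$. Its slopes therefore lie in $[0,\theta_x/2]$.

Fix $\tau>0$ and a small $\epsilon'>0$. Put $u=\tau\log n$ and $r=n^{-\epsilon'}$. By convexity, $S$ contains $O(r^{-p})$ cubes of side $r$ such that every point of $S$ is within $Cr$ of one of them. By Cauchy's estimates, $\mathcal F$ lies in a multiple of the Hölder class of order $s=1/\epsilon'$.

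Consider the cubes whose centre $z_0$ satisfies $\tau\theta(z_0)\le1-3p\epsilon'$. Their cells have mean counts at least $n^{1-\tau\theta(z_0)-p\epsilon'-o(1)}\ge n^{2p\epsilon'-o(1)}$. By a union bound, all these counts exceed half their means with high probability. Apply Lemma 3 near these cubes, and use $|f|\le1$ near the others. For large $n$, every $f$ in (9) then satisfies

$$|f|\le n^{(\tau\theta-1)/2+2p\epsilon'}\quad\text{on }S .$$

So $\log|f|/\log n-2p\epsilon'$ is admissible for $\Phi(\tau)$ whenever $f\not\equiv0$. It follows that $\hat h(\tau\log n)\le n^{\Phi(\tau)+2p\epsilon'}$ with high probability.

Apply this on a fine finite grid of values of $\tau$, and use the monotonicity of $\hat h$ and the slope bound on $\Phi$. For any fixed $K$, with high probability,

$$\hat h(t_n+v)\le n^{\Phi(\tau_0)+\epsilon/2}e^{\mu v},\qquad0\le v\le K\log n .$$

We may assume $\epsilon<-\Phi(\tau_0)$. Since $\hat A(t)\le t\hat h(t)$, condition (3) holds with $\delta_n=n^{\Phi(\tau_0)+\epsilon}$, and Lemma 1 concludes. ∎
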